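# Representation Delayed: Fair Sortition with Deferrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sortition promises every citizen the same chance of a seat, but most people who are drawn decline. Existing guarantees of equal chances require knowing how likely each person is to accept. We show how deferrals can replace this knowledge when panels are held repeatedly. Give each seat its own waiting list. If answers depend only on how often a person has been asked, and enough people accept at once, then the seat's occupant on the $t$-th panel is *exactly* uniform among those on its list who would accept within $t$ invitations.

For a large population with unknown, constant participation rates of at least $q$, this gives everyone a $1-\varepsilon$ fraction of their fair chance after $O(\log(1/\varepsilon)/q)$ panels. By timing its acceptances, a coalition can inflate its expected share of a panel by a factor of at most the same order. For small $q$ and $\varepsilon$, the delay is optimal up to a constant among protocols that ask only about the current panel. So is the inflation factor, among those that also seat everyone who accepts and never invite them again.

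Finally, let the rates vary arbitrarily in $[q,1]$ between panels. If a sufficiently small fraction of the population ever serves, a second protocol asymptotically matches the best fixed personal weights in hindsight, as measured by the geometric mean of selection probabilities.

## 1 INTRODUCTION

Can a lottery be fair if most of its winners turn down the prize? The case for sortition rests on equal selection probabilities. They give every group its proportional share of a panel in expectation, including groups that nobody thought to protect. Benadè, Gölz, and Procaccia [4] showed that an organizer can keep this guarantee while stratifying very finely, at a negligible cost in variance for any unknown group.

Their analysis assumes that whoever is drawn will serve. In practice, typically 2 to 5 percent of invitees agree [5]. Quotas correct the resulting distortion in visible features, but not the distortion among people whose visible features coincide. If citizens who distrust the government are less likely to accept than their demographic twins, a demographically flawless panel will still underrepresent them.

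Flanigan, Gölz, Gupta, and Procaccia [5] restore nearly equal probabilities by selecting volunteers in inverse proportion to their participation rates. Their theorem takes these rates as input, and their method for estimating them assumes that rates are a function of visible features. It therefore does not cover a hidden group whose willingness to serve is also hidden.

At the end of their paper, Benadè et al. suggest two responses to a refusal: substitute a similar person or, if panels recur, let the invitee defer. They ask what can be guaranteed about fairness and manipulation. Both concerns are real. A waiting list is a heavily biased sample, and a faction could save up its invitations for the one panel it cares about. Our aim is to

> … determine how closely deferrals can recover the refusal-free lottery when participation is unknown, and at what cost in time and manipulability.

### 1.1 Our Approach and Results

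Our protocol attaches a separate, randomly ordered list of citizens to each seat. For every panel, the organizer goes down the list until someone accepts. Those who decline keep their place, up to a cap of $H$ invitations. If someone declines her last invitation, a substitute takes the seat.

The top of such a list fills up with reluctant people, while the newcomers who accept tend to be eager. Our main result, Theorem 4.1, is that these two biases cancel exactly. The identity holds on each individual panel and in a finite population. It requires that answers depend on the number of invitations received and not on the panel, and that each list contain at least as many immediate acceptors as there are panels. If everyone accepts within $H$ invitations, every panel from the $H$-th onward has precisely the distribution of refusal-free stratified sampling.

Now suppose that each person accepts independently at an unknown constant rate of at least $q$, and that the population is large. Every person then gets a $1-\varepsilon$ fraction of her fair probability from panel $H=\lceil\ln(2/\varepsilon)/q\rceil$ on (Corollary 4.2). No coalition, even one that observes all past invitations and answers, can raise its expected share of a panel by a factor above $H+9/q$ (Theorem 4.4).

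Next, we ask whether other protocols could do better. We consider all protocols that ask only about the current panel. For small $q$ and $\varepsilon$, they all need $\Omega(\log(1/\varepsilon)/q)$ panels to reach this level of fairness (Theorem 5.2). If they seat everyone who accepts and never invite them again, they also allow inflation by a factor of this order (Theorem 5.3). Both bounds follow from potential theory, applied to selection probabilities as polynomials in the participation rate.

Finally, we let each person's rate vary arbitrarily in $[q,1]$ across $T$ panels. We compare a deferral *pool* with an organizer who knows all the rates and assigns each person the best fixed weight. When $qT\ge\ln T$ and the population is large, the pool's average log-probability falls short by at most $O(\sqrt{\ln T/(qT)})$, plus a term governed by the fraction of the population that serves (Theorem 6.1). Thus it competes with one weight per citizen without estimating any of them.

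### 1.2 Related Work

Research on refusals in sortition has concentrated on a single panel. Besides [5], it covers fairness among volunteers under quotas [6], misreported features [3, 7], and alternates for members who drop out [2]. Kalayci and Micha [9] study sequences of panels, with the different goal of proportional representation across time.

The idea of carrying nonrespondents forward is old. Kish and Hess [10] proposed adding the nonrespondents of earlier surveys to a current sample in place of callbacks. We contribute an exact form of this idea for samples of fixed size, together with its strategic analysis, lower bounds, and a guarantee for changing rates.

Technically, the closest results concern random matchings and permutations. Adan, Bušić, Mairesse, and Weiss [1] show that stationary first-come-first-served matching turns i.i.d. sequences into i.i.d. sequences. With i.i.d. reluctances, our list generates a *$p$-shifted permutation* [8, 12], and Lemma 3.1 is a close relative of the product formulas of Pitman and Tang [12, Proposition 1.4]. Our version needs neither stationarity nor an i.i.d. population. Section 6 uses the relative-entropy potential familiar from online learning [11].

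## 2 PRELIMINARIES

A population $N$ of $n=kb$ agents supplies $T$ successive panels of size $k$. It is partitioned into $k$ *blocks* of size $b$. The *ideal panel* $I$ consists of one independent, uniformly random agent from each block.

This is the finest stratification of Benadè et al. By their Theorem 4.1, for every $M\subseteq N$, the variance of $|I\cap M|$ is at most $\frac{n-1}{n-k}$ times its value under uniform sampling. Coarser stratifications with their block rounding are mixtures of such lotteries: shuffle each stratum, line up the strata, and cut after every $b$ agents.

A *protocol* fills the panels in chronological order. For each panel, it adaptively invites agents, each at most once, and seats at most $k$ of those who accept. It is *binding* if everyone who accepts is seated and never invited again. We consider three models of behavior.

- **Reluctances.** Agent $i$ has an unknown $g_i\in\{1,2,\dots,\infty\}$. She declines her first $g_i-1$ invitations and accepts the next. She is *eager* if $g_i=1$.
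- **Constant rates.** Agent $i$ accepts each invitation independently with unknown probability $q_i\in[q,1]$, where $q>0$. This is the model of [5], repeated over time. For a binding protocol, it amounts to independent geometric reluctances.
- **Changing rates.** Agent $i$ accepts an invitation to panel $t$ independently with probability $q_{i,t}\in[q,1]$. These probabilities are unknown and fixed in advance.

The parameters may be related to hidden opinions in any way. A protocol is *$\varepsilon$-fair at panel $t$* if, for every profile of constant rates in $[q,1]^n$, every agent serves on panel $t$ with probability at least $(1-\varepsilon)k/n$.

## 3 WARMING UP WITH A SINGLE SEAT

Take a finite set of agents with thresholds $\gamma_i\in\{1,2,\dots,\infty\}$, and list them in uniformly random order. For each panel, invite the agents still on the list, from the top, until some agent $i$ receives her $\gamma_i$-th invitation. She is the *holder* of the seat for this panel and leaves the list. We call this the *plain list*, and write $E_r=\{i:\gamma_i\le r\}$.

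For example, let Alice and Bob have threshold 1 and Carol threshold 2. Carol cannot hold the first seat. She holds the second exactly when she tops the list, which has probability $1/3$. So the second panel is perfectly fair. The same happens in general.

**Lemma 3.1.** *Suppose that $|E_1|\ge t$. On the plain list:*

*(a) the holder for panel $t$ is uniformly distributed on $E_t$;*

*(b) agent $i$ is invited to panel $t$ with probability $\min(\gamma_i,t)/|E_t\cup\{i\}|$.*

*Proof.* Each of the first $t$ panels has a holder, since an agent of $E_1$ is always left. Number the positions as on the original list. For a position $j$ at or above the holder for panel $t$, define its *rank* as the number of panels $s\le t$ whose holder is at position $j$ or below. Position 1 has rank $t$.

An agent of rank $r$ is invited to these $r$ panels in chronological order until she becomes a holder. The last of them is panel $t$. If her threshold is $\gamma$, we obtain the rule

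$$
\begin{cases}
\gamma>r: & \text{the next position has rank } r,\\
\gamma=r: & \text{she is the holder for panel } t,\\
\gamma<r: & \text{the next position has rank } r-1.
\end{cases}\tag{1}
$$

If rank $r$ is reached, let $X_r$ be the last agent with that rank. By (1), $X_t$ is the first agent in $E_t$. Rank $r-1$ is reached exactly when rank $r$ is reached and $X_r\in E_{r-1}$. In that case, $X_{r-1}$ is the first agent after $X_r$ who belongs to $E_{r-1}$.

We claim that, conditioned on reaching rank $r$, the agent $X_r$ is uniform on $E_r$. Apply any permutation $\sigma$ of $E_r$ to the entries of the list. This preserves the distribution of the list and, for every $s\ge r$, the set of positions occupied by $E_s$. These sets determine whether rank $r$ is reached and where $X_r$ stands. Hence the operation preserves the conditioning event and replaces $X_r$ by $\sigma(X_r)$, which proves the claim.

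It follows that

$$
\mathbb P[\text{rank } r\text{ is reached}]=\prod_{s=r+1}^{t}\frac{|E_{s-1}|}{|E_s|}=\frac{|E_r|}{|E_t|}.
$$

An agent $i$ with $\gamma_i=r\le t$ is the holder exactly when rank $r$ is reached and $X_r=i$. This has probability $1/|E_t|$, proving (a).

For (b), agent $i$ is invited exactly when she has some rank $r\le\min(\gamma_i,t)$. Whether she has rank $r$ depends only on the agents above her. It is the event that she would be the holder if her threshold were $r$. By (a), this has probability $1/|E_t\cup\{i\}|$. Sum over $r$. ∎

Nobody outside $E_t$ can be seated by panel $t$ under any protocol. The list is therefore exactly fair among all agents who could possibly serve.

## 4 MAIN RESULT: THE DISTRIBUTION OF DEFERRED PANELS

### 4.1 Deferral Lists

Fix a cap $H\ge1$. Independently for each block, draw a secret, uniformly random list of its agents. For each panel, fill the block's seat as follows.

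1. Invite the remaining agents from the top until one accepts or receives her $H$-th invitation. She is the *holder* and leaves the list. If she accepted, she is seated.
2. If she declined, invite never-invited agents from the bottom upward until one accepts, and seat that *substitute*. Everyone invited in this step leaves the list.

If a scan runs out of agents, the seat stays vacant. The protocol is binding and uses no information about participation. A holder who declines still uses up one seat, which will limit what a coalition can achieve.

Suppose that the block has at least $T$ eager agents. An eager agent is seated as soon as she is invited. Before each panel, the never-invited agents thus form an interval that contains an eager agent, and neither scan can pass her. So the seat is always filled, and step 1 never reaches a position visited by step 2. Consequently, **step 1 is the plain list with thresholds $\gamma_i=\min(g_i,H)$.**

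### 4.2 Exact Fairness

**Theorem 4.1.** *Let the reluctances be arbitrary, subject to each block containing at least $T$ eager agents. For each $t\le T$, the $k$ holders are independent. The holder in block $B$ is uniform on $\{i\in B:g_i\le t\}$ if $t<H$, and uniform on $B$ if $t\ge H$.*

*In particular, every agent with $g_i\le\min(t,H)$ serves on panel $t$ with probability at least $k/n$. If all reluctances are at most $H$, every panel $t\ge H$ has exactly the distribution of the ideal panel.*

*Proof.* The lists are independent. Apply Lemma 3.1(a) to each, with thresholds $\min(g_i,H)$. A holder is seated exactly when $g_i\le H$, and $1/b=k/n$. ∎

**Corollary 4.2.** *Assume constant rates in $[q,1]$ and $T\le qb/8$. For $t\le T$, let $S_t$ be panel $t$, let $r=\min(t,H)$, and set*

$$
\varepsilon_t=(1-q)^r+e^{-qb/8}\le 2e^{-qr}.
$$

*Deferral lists are $\varepsilon_t$-fair at panel $t$, and $S_t$ is within total variation distance $k\varepsilon_t$ of $I$. For every $M\subseteq N$,*

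$$
\left|\mathbb E|S_t\cap M|-\frac{k|M|}{n}\right|\le k\varepsilon_t,
\qquad
\operatorname{Var}|S_t\cap M|\le\operatorname{Var}|I\cap M|+k\varepsilon_t.
$$

*Proof.* By the Chernoff bound, a block has fewer than $qb/2$ eager agents with probability at most $e^{-qb/8}$. Also, $\mathbb P[g_i>r]\le(1-q)^r$. Conditioning on the reluctances and applying Theorem 4.1 within $i$'s block shows that she serves with probability at least $(1-\varepsilon_t)/b$.

Each seat is therefore within total variation distance $\varepsilon_t$ of uniform on its block. The remaining claims follow because the seats are independent and $p\mapsto p(1-p)$ is 1-Lipschitz on $[0,1]$. ∎

The variance reductions of stratification thus survive refusals, for all hidden groups at once, up to an error that decays exponentially in $\min(t,H)$.

The method also accommodates overlapping quotas, with a longer warm-up. Split the population into cells of agents with identical visible features, each containing at least $T$ eager agents. Let any lottery, independent of the lists and answers, choose $k$ cells per panel. Advance a cell's list only when it is chosen. Quotas respected by the lottery then always hold, and a cell's holder is uniform from its $H$-th use onward.

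### 4.3 Manipulation Upper Bound

A *coalition* may answer its invitations in any way. It may coordinate, observe all past invitations and answers, and know the reluctances of the remaining, *honest* agents. It does not see the unrevealed part of a list.

**Proposition 4.3.** *Consider a block with $c$ coalition members and $m$ honest agents. Among the latter, let $a\ge T$ be eager, let $d$ have $g_i>H$, and let $m_t$ have $\min(g_i,H)\le t$. The coalition obtains the block's seat on panel $t\le T$ with probability at most*

$$
c\left(\frac{\min(t,H)}{m_t+1}+\frac{d}{m(a-T+2)}\right).
$$

*Proof.* The honest eager agents keep the two scans apart, as in Section 4.1.

We first show that, whatever anyone does, positions $1,\dots,s-H+1$ have all been holders by the end of panel $s$. Let $j$ be a position that has not. At most $j-1$ of the $s$ holders were above it, and its occupant was invited to all the other panels. She has received fewer than $H$ invitations, so $s-j+1<H$, as claimed.

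Put $r=\min(t,H)$ and $j_0=t-r+1$. By the claim for $s=t-1$, all positions above $j_0$ hold seats before panel $t$. Hence $j_0$ has rank exactly $r$, regardless of the coalition's strategy.

Rotate the list cyclically to start at $j_0$. The result is still uniformly ordered. Let $Y$ be the holder for panel $r$ on the plain list formed by the honest agents in this order, with thresholds $\min(g_i,H)$. Starting at $j_0$, the true ranks obey (1) until a coalition member is met. So either some coalition member precedes $Y$ in the rotated order, or all agents from $j_0$ to the true holder are honest and that holder is $Y$.

A given coalition member precedes $Y$ exactly when she would be invited to panel $r$ if she were added to this plain list with threshold $\infty$. By Lemma 3.1(b), this has probability $r/(m_t+1)$. A union bound gives the first term.

In the other case, the coalition can obtain the seat only in step 2, which requires $g_Y>H$. By Lemma 3.1(a), this has probability at most $d/m$. Condition on any history that leads to step 2 in this way. The never-invited agents are still uniformly ordered, and at least $a-T+1$ of them are honest and eager. A given coalition member is reached before all of these with probability at most $1/(a-T+2)$. This gives the second term. ∎

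**Theorem 4.4.** *Let the honest agents have constant rates in $[q,1]$, and let $T\le qb/8$. Under deferral lists, the expected number of seats that a coalition $C$ obtains on any panel $t\le T$ is at most*

$$
\left(H+\frac9q\right)\frac{k|C|}{n}.
$$

*Proof.* Fix a block with $c\ge1$ coalition members, and let $p$ be the probability that they obtain its seat. It suffices to show that $p\le(H+9/q)c/b$. This is trivial if $c>b/2$, so assume $m=b-c\ge b/2$. Then $T\le qm/4$.

We have $a\ge qm/2$ except with probability at most $e^{-qm/8}\le3/(qm)$. When this inequality holds, Proposition 4.3 applies with $a-T+2\ge qm/4$.

With $r=\min(t,H)$, the variable $m_t$ stochastically dominates $Z\sim\mathrm{Bin}(m,F)$, where $F=1-(1-q)^r\ge qr/(1+qr)$. Since $\mathbb E[1/(Z+1)]\le1/((m+1)F)$, we obtain

$$
p\le\frac cm\left(r+\frac1q+\frac4q\right)+\frac3{qm}\le\frac cm\left(H+\frac8q\right).
$$

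Finally, $pb=pm+pc\le c(H+8/q+1)\le c(H+9/q)$. ∎

## 5 GENERAL INVITATION PROTOCOLS

Could another protocol become fair sooner, or be harder to manipulate? It might oversample, learn the distribution of rates, or favor people with a particular number of refusals. We show that these options gain at most a constant factor.

Fix a protocol and a panel $t$. For a probability distribution $\nu$ on $[q,1]$, define

$$
P_\nu(y)=\frac1k\sum_{i\in N}\mathbb P[i\text{ serves on panel }t],
$$

where, in the $i$-th term, agent $i$ has rate $y$ and the other rates are drawn independently from $\nu$.

**Lemma 5.1.** *We have $\int P_\nu\,d\nu\le1$. If the protocol is $\varepsilon$-fair at panel $t$, then $\int|1-P_\nu|\,d\nu\le2\varepsilon$.*

*Proof.* The first integral is the expected panel size divided by $k$. Thus $h=1-P_\nu$ has nonnegative integral. Fairness gives $h\le\varepsilon$ on $[q,1]$. Now integrate $|h|=2\max(h,0)-h$. ∎

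We use one standard fact from potential theory [13, Chapter 4]. Let $\Omega$ be a disk or half-plane with a segment $J$ removed, and let $z_0\in\Omega$. Let $\theta>0$ be the harmonic measure of $J$ seen from $z_0$, and let $\mu$ be that measure restricted to $J$ and normalized. If $f$ is holomorphic on $\Omega$, continuous on its closure in the Riemann sphere, and bounded by $K$ in modulus, then

$$
|f(z_0)|\le K^{1-\theta}\left(\int_J|f|\,d\mu\right)^{\theta}.\tag{2}
$$

Indeed, $\ln|f(z_0)|$ is at most the harmonic average of $\ln|f|$ over the boundary, and Jensen's inequality applies on $J$.

**Theorem 5.2.** *There are absolute constants $c_1,c_2>0$ such that, for $q\le1/4$, every protocol that is $\varepsilon$-fair at panel $t$ satisfies $\varepsilon\ge c_1e^{-c_2qt}$.*

*Proof.* Take the disk $|y|<2q$, the segment $J=[q,2q]$, and $z_0=0$. By scale invariance, $\theta\in(0,1)$ is an absolute constant. Let $\nu$ be the equal mixture of $\mu$ and a point mass at $2q$. Lemma 5.1 gives $P_\nu(2q)\le2$ and $\int|1-P_\nu|\,d\mu\le4\varepsilon$.

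Draw an agent's answers for the first $t$ panels in advance and condition on them. She can serve on panel $t$ only if the last answer is positive, so

$$
P_\nu(y)=\sum_{j=1}^t a_j\,y^j(1-y)^{t-j}\qquad\text{with all }a_j\ge0.
$$

Hence $P_\nu(0)=0$, and for complex $|y|\le2q$,

$$
|P_\nu(y)|\le P_\nu(2q)\left(\frac{1+2q}{1-2q}\right)^t\le2e^{8qt}.
$$

Applying (2) to $1-P_\nu$ yields $1\le(3e^{8qt})^{1-\theta}(4\varepsilon)^\theta$, which rearranges to the claim. ∎

The lower bound on manipulation needs only a single manipulator.

**Theorem 5.3.** *Let $q<1$ and $0<\varepsilon\le1/2$, and let a binding protocol be $\varepsilon$-fair at panel $t$. For some profile of rates in $[q,1]^n$, some agent who declines all earlier invitations and accepts at panel $t$ is seated with probability at least*

$$
\frac{(1-q)\ln(1/\varepsilon)}{8q}\cdot\frac kn.
$$

*Proof.* Let $\Lambda k/n$ be the largest probability that this strategy achieves over all agents and profiles. The maximum exists by compactness.

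Fix the rates of the agents other than $i$. Let $s_{i,j}$ be the probability that $i$, when she declines all earlier invitations, receives her $j$-th invitation at panel $t$. Because the protocol is binding, the strategy seats her with probability $\sum_js_{i,j}$. Honest behavior at rate $y$ seats her on panel $t$ with probability $\sum_js_{i,j}\,y(1-y)^{j-1}$. Averaging, we find that for every $\nu$,

$$
P_\nu(y)=y\sum_{j=1}^t s_j(1-y)^{j-1},\qquad s_j\ge0,\quad\sum_js_j\le\Lambda.
$$

Thus $|P_\nu(y)|\le\Lambda|y|$ on the disk $|1-y|\le1$. Fairness at $y=q$ gives $\Lambda\ge1/(2q)$.

The map $y(z)=2z/(1+z)$ sends the right half-plane onto this disk and satisfies $|y(z)|\le2|z|$ there. It sends $J=[\rho,1]$ onto $[q,1]$, where $\rho=q/(2-q)$. Take the right half-plane without $J$, and the point $z_0=1/(4\Lambda)\le q/2<\rho$. Choose $\nu$ to be the image of the resulting measure $\mu$ under $y(\cdot)$, and define

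$$
f(z)=\frac{1-P_\nu(y(z))}{\sqrt2\,(1+2\Lambda z)}.
$$

This function has three properties.

- On the half-plane, $|f|\le1$, since $\sqrt2\,|1+2\Lambda z|\ge1+2\Lambda|z|$.
- We have $|f(z_0)|\ge1/(3\sqrt2)$, since $|P_\nu(y(z_0))|\le1/2$.
- On $J$ the denominator exceeds 2, so Lemma 5.1 gives $\int|f|\,d\mu\le\varepsilon$.

By (2),

$$
\theta\ln(1/\varepsilon)\le\ln(3\sqrt2).\tag{3}
$$

To bound $\theta$ from below, consider

$$
\psi(z)=\int_\rho^1\ln\left|\frac{z+s}{z-s}\right|\frac{ds}{s}.
$$

This function is continuous on the closed half-plane and harmonic off $J$. It vanishes on the imaginary axis and at infinity. On $J$, extending the integral to $(0,\infty)$ and rescaling gives

$$
\psi\le\int_0^\infty\ln\left|\frac{1+s}{1-s}\right|\frac{ds}s=\frac{\pi^2}2.
$$

The value $\psi(z_0)$ is the harmonic average of these boundary values. Using $\ln\frac{s+z_0}{s-z_0}\ge2z_0/s$, we get

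$$
\frac{\pi^2}{2}\,\theta\ge\psi(z_0)\ge2z_0\left(\frac1\rho-1\right)=\frac{1-q}{q\Lambda}.
$$

Combine this with (3), noting that $\frac{\pi^2}{2}\ln(3\sqrt2)<8$. ∎

In the reluctance model, even the constant is tight for a single manipulator. An agent of reluctance $j$ serves on panel $t$ with probability $s_{i,j}$. A binding protocol that gives her $k/n$ for each $j\le H$ must therefore let her obtain $Hk/n$ by waiting. For $t\ge H$, Proposition 4.3 with $c=1$ and $d=0$ gives exactly this value.

## 6 CHANGING PARTICIPATION RATES

Willingness to serve may depend on the season or the topic, and in a different way for each person. We now show that deferrals can compete with full knowledge of such rates, when that knowledge is used to choose fixed weights.

For positive weights $w=(w_i)$ and an agent $i$ in block $B$, let

$$
\pi^w_{i,t}=\frac{w_iq_{i,t}}{\sum_{j\in B}w_jq_{j,t}}.
$$

These are the limiting selection probabilities when the seat is drawn, with weights $w$, from a large pool of volunteers. Constant weights correspond to substitution within the block. Inverse estimated rates correspond to the weighting of [5], applied within blocks.

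We measure fairness by *Nash welfare*, one of the objectives studied in [6]:

$$
\mathrm{NW}(\pi)=\Big(\prod_{t\le T}\prod_{i\in N}\pi_{i,t}\Big)^{1/(nT)}.
$$

It is at most $k/n$, with equality only under perfect fairness. By the AM–GM inequality over blocks, using the same weights without stratification cannot improve on $\mathrm{NW}(\pi^w)$.

The *deferral pool* has a parameter $L\ge1$ and runs separately in each block. Initially, each agent joins the pool independently with probability $L/b$. For each panel:

1. Call each pool member independently with probability $1/L$. Invite those called in random order until one accepts. She is seated and leaves the pool.
2. If nobody accepts, fill the seat by any substitution rule, leaving the pool unchanged.
3. The agent seated in step 1 rejoins with probability $L/b$. Every other agent outside the pool joins with probability $1/b$. All these choices are independent.

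Unlike the lists, this protocol allows a person to serve more than once.

**Theorem 6.1.** *Let $T\ge3$ satisfy $(\ln T)/q\le T\le qb/8$, and set $L=\sqrt{qT/\ln T}$. For arbitrary changing rates in $[q,1]$, the selection probabilities $\pi$ of the deferral pool satisfy*

$$
\mathrm{NW}(\pi)\ge e^{-R}\sup_w\mathrm{NW}(\pi^w),
\qquad
R=12\sqrt{\frac{\ln T}{qT}}+O\!\left(\frac{Tk}{n}\ln T\right),
$$

*where the implied constant is absolute.*

The idea is that an agent's conditional probability of being in the pool acts as her weight. Her own behavior updates this weight in the manner of an online learning algorithm, although the organizer never computes it.

*Proof.* Fix a block, and write $\langle\cdot\rangle$ for the average over its agents. Operations on vectors are coordinatewise, and $q_t=(q_{i,t})_i$. Put $\lambda=\ln T$ and $\eta=2T/b\le1/4$. Note that $1\le L\le T$ and $1/q\le T$.

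*The state of the pool.* Implement step 1 by giving each agent an independent uniform clock in $[0,1]$ and inviting pool members in clock order up to time $1/L$. Let $v_t$ be the time of the first acceptance, or $1/L$ if there is none. Let $\mathcal F_t$ record, for all $s<t$, the time $v_s$ and the agent seated in step 1, if any.

We claim that, given $\mathcal F_t$, pool memberships are independent, with probabilities $u_{i,t}/b$ where $L\le u_{i,t}\le L+t-1\le2T$. This holds for $t=1$. Assume it for $t$, and abbreviate $u=u_t$, $v=v_t$, and $p=u/b$.

Say that an agent *fires* at her clock time if she is in the pool and would accept. Given $\mathcal F_t$, agents fire independently, and $i$ fires before time $s$ with probability $p_iq_{i,t}s$. For every agent not seated in step 1, the outcome reveals exactly that she did not fire before $v$. Independence is therefore preserved, and her membership probability becomes

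$$
p_i'=\frac{p_i(1-q_{i,t}v)}{1-p_iq_{i,t}v}\le p_i\le\eta.
$$

After step 3, we have $u_{i,t+1}=bp_i'+(1-p_i')=u_i+\Delta_i$, where

$$
\Delta_i=(1-p_i')(1-u_iq_{i,t}v).\tag{4}
$$

Since $\min(0,1-u_i/L)\le\Delta_i\le1$, the bounds persist. For the seated agent, $u_{i,t+1}=L$. This proves the claim.

*Selection probabilities.* Let

$$
\bar v=\mathbb E[v\mid\mathcal F_t]=\int_0^{1/L}\prod_j(1-p_jq_{j,t}s)\,ds,\qquad x_t=u\,q_t\,\bar v,\qquad y=\frac{\langle uq_t\rangle}L.
$$

Given $\mathcal F_t$, agent $i$ is seated in step 1 with probability

$$
\int_0^{1/L}p_iq_{i,t}\prod_{j\ne i}(1-p_jq_{j,t}s)\,ds\ \in\ \left[\frac{x_{i,t}}b,\ \frac{x_{i,t}}{(1-\eta)b}\right].\tag{5}
$$

These probabilities sum to $1-\prod_j(1-p_jq_{j,t}/L)\ge1-e^{-y}$. Because $\langle x_t\rangle=Ly\bar v$ and $1-e^{-y}\ge y/(1+y)$, it follows that

$$
0\le1-\langle x_t\rangle\le e^{-y}+\eta,\qquad L\bar v\ge\frac{3}{4(1+y)}.\tag{6}
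$$

*Normalizing the benchmark.* Let $x_t^*=wq_t/\langle wq_t\rangle=b\pi_t^w$ and $W(w)=\sum_t\langle\ln x_t^*\rangle$. We may assume that $\min w\ge q\max w$. To see this, put $\beta_t=1/\langle wq_t\rangle$ and $w'=T/\sum_t\beta_tq_t$. These weights have the desired property, and $\ln z\le z-1$ gives

$$
W(w')-W(w)\ge T\langle1-w/w'\rangle-\sum_t\big(\beta_t\langle w'q_t\rangle-1\big)=0.
$$

Scale $w$ so that $\langle w\rangle=\alpha L/q$, where $\alpha=4(1+\lambda)\le8\lambda$. Then

$$
\alpha L\le w_i\le\alpha L/q^2,\qquad\langle wq_t\rangle\ge\alpha L,\qquad|\ln(u_i/w_i)|=O(\lambda).
$$

*The loss on one panel.* We have $x_t^*/x_t=\kappa w/u$, with the scalar $\kappa=1/(\bar v\langle wq_t\rangle)$. By (6), $e\kappa\le(1+y)/(1+\lambda)$. Also, $\langle x_t\ln(x_t^*/x_t)\rangle\le\langle x_t^*-x_t\rangle=1-\langle x_t\rangle$. Hence

$$
\left\langle\ln\frac{x_t^*}{x_t}\right\rangle\le\left\langle(1-x_t)\ln\frac wu\right\rangle+(1-\langle x_t\rangle)\ln(e\kappa).
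$$

If $y\le\lambda$, the last term is nonpositive. Otherwise, by (6) and $y\le2T$, it is at most $e^{-y}(y-\lambda)+\eta\ln(1+2T)$. In both cases,

$$
\left\langle\ln\frac{x_t^*}{x_t}\right\rangle\le\left\langle(1-x_t)\ln\frac wu\right\rangle+\frac1T+O(\eta\lambda).\tag{7}
$$

*Telescoping.* Define $\Phi(u)=\langle u\ln(u/w)-u+w\rangle$. Each summand is nonnegative, and it is at most $w_i$ when $u_i=L$. In particular, $\Phi(u_1)\le\alpha L/q$. From $\ln(1+z)\le z$, we get

$$
\Phi(u+\Delta)-\Phi(u)\le\langle\Delta\ln(u/w)\rangle+\langle\Delta^2/u\rangle.
$$

Apply the update (4) to all agents, and then reset the seated agent's coordinate to $L$. The reset raises $\Phi$ by at most $\max w/b\le\alpha L/(q^2b)$. Since $u\ge L$ and $v\le1/L$, equation (4) gives

$$
|\Delta-(1-uq_tv)|\le\eta(1+uq_tv),\qquad\frac{\Delta^2}{u}\le\frac{1+uq_tv}{L}.
$$

Moreover, $\mathbb E[uq_tv\mid\mathcal F_t]=x_t$ and $\langle x_t\rangle\le1$. Therefore

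$$
\mathbb E[\Phi(u_{t+1})-\Phi(u_t)\mid\mathcal F_t]\le-\left\langle(1-x_t)\ln\frac wu\right\rangle+\frac2L+\frac{\alpha L}{q^2b}+O(\eta\lambda).
$$

Add this to (7), take expectations, and average over $t$. Using $L^2=qT/\lambda$ and $qb\ge8T$, we obtain

$$
\frac1T\sum_t\mathbb E\left\langle\ln\frac{x_t^*}{x_t}\right\rangle
\le\frac{\alpha L}{qT}+\frac{\alpha L}{q^2b}+\frac2L+\frac1T+O(\eta\lambda)
\le\frac{12}L+O(\eta\lambda).
$$

By (5) and Jensen's inequality, $\ln(b\pi_{i,t})\ge\mathbb E\ln x_{i,t}$. Averaging over blocks completes the proof. ∎

**Corollary 6.2.** *In the setting of Theorem 6.1, suppose that $q_{i,t}=a_i\tau_t$ for unknown personal factors $a_i$ and unknown panel factors $\tau_t$. Then the panels $S_t$ of the deferral pool satisfy*

$$
\frac1T\sum_{t=1}^T\max_{M\subseteq N}\left|\frac{\mathbb E|S_t\cap M|}{k}-\frac{|M|}{n}\right|\le\sqrt{R/2}.
$$

*Proof.* The weights $w_i=1/a_i$ give $\pi^w_{i,t}=k/n$. Regard $\pi_t/k$ as a distribution on $N$ together with one extra point for vacancies. Theorem 6.1 says that $\mathrm{KL}(\mathrm{Unif}(N)\,\|\,\pi_t/k)$ is at most $R$ on average over $t$. Apply Pinsker's inequality and the concavity of the square root. ∎

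## 7 DISCUSSION

In the models studied here, recurring panels can approach equal selection probabilities without predicting who will accept. Several limitations remain.

*Time and permanent refusal.* With $q=0.03$ and a large population, Corollary 4.2 guarantees 90 percent of the fair probability from the 76th panel on. With $q=0.3$, it does so from the seventh. Theorem 5.2 shows that a delay of this order is inherent when high accuracy is required, so deferral suits frequently convened bodies. People who never accept remain beyond the reach of any protocol.

*One protocol for all purposes.* The exactness of deferral lists requires that honest answers not depend on the panel. The pool drops this assumption, but its guarantee is an average over time. We have neither bounded its manipulability nor shown that its convergence rate is optimal. Can a single protocol combine both kinds of guarantee?

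*Nonbinding invitations.* Theorem 5.3 relies on every acceptance being honored. An organizer who may turn volunteers away can learn about individuals before seating them. How much protection against manipulation this buys, and at what cost in disappointed volunteers, is left open.
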